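\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bR}{\mathbf R}
\newcommand{\bXi}{\boldsymbol\Xi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

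\title{The resolution limit of supervised learning\\ of Tikhonov regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized Tikhonov regularizer that minimizes the empirical risk on $m$ training pairs for the inverse problem $y=Ax+\eps$, where $A$ is injective, $x$ is Gaussian and $\eps$ is white noise. If the regularizer is confined to a compact class, its sample error is known to be bounded independently of the discretization. We ask what happens without this constraint, and find a threshold where the number $N$ of unknowns reaches $m$. For every compact $A$, the excess error tends to zero if $N\le(1-\delta)m$, and it tends to infinity, for every minimizer, if $N>m$. Under a source condition the transition takes a single step: in standard examples the excess error is $O(1/m)$ for all $N\le m$ and at least of order $\sqrt m$ for all $N\ge m+1$. When $A$ is not Hilbert--Schmidt, as in denoising and X-ray tomography, we also compute the limit $N\to\infty$ in closed form. It leaves about $m/2$ directions unregularized, so its error grows at least linearly with the size of the training set.
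\end{abstract}

\section{Introduction}

Variational regularization recovers an unknown from indirect measurements by balancing a data fit against a penalty, and it is now common to learn the penalty from examples. The unknown is usually a function, while computations take place on a grid. One would therefore like the outcome of learning to be stable when the grid is refined, in analogy with discretization invariance in Bayesian inversion \cite{lss}.

Alberti, De Vito, Lassas, Ratti and Santacesaria \cite{adlrs} studied this problem for the model $y=Ax+\eps$ and the penalties $\|B^{-1}(x-h)\|^2$. They showed that the best pair $(h,B^2)$ consists of the mean and the covariance of $x$. They then proved dimension-free bounds for two ways of learning it. The unsupervised method uses the empirical mean and covariance. The supervised method minimizes the empirical risk over a compact class, which must be fixed in advance and must contain the optimum. Later bounds for more general methods also rely on compactness \cite{ratti}.

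The experiments in \cite{adlrs} impose no such constraint, and their results are mostly insensitive to the grid. There is one visible exception. With $3000$ samples, passing from $64$ to $256$ pixels more than triples the supervised error and barely changes the unsupervised one \cite[Table~1]{adlrs}. This suggests the question addressed here: \emph{if the empirical risk is minimized over all Tikhonov regularizers, how fine a discretization can $m$ training pairs support?}

More precisely, we discretize the unknown with $N$ parameters and let $\cE_{m,N}$ be the smallest excess error among all empirical risk minimizers. Our main result is a zero--infinity law. For every compact injective $A$, in probability as $m\to\infty$,
\[
\cE_{m,N}\to0\quad\text{if }N\le(1-\delta)m,\qquad\qquad \cE_{m,N}\to\infty\quad\text{if }N\ge m+1.
\]
Under a source condition the first statement holds for all $N\le m$. One additional unknown then turns a consistent method into one whose error diverges.

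Our second result describes the far side of the threshold. If $A$ is not Hilbert--Schmidt, the most strongly regularizing minimizer has an explicit limit as $N\to\infty$. The limit is given by the same formula as the unsupervised estimator, with the matrix $mI$ replaced by the positive part of a random symmetric matrix. About half of the eigenvalues of this positive part vanish.

The closest statistical result we know is due to Holler \cite{holler}. In the Gaussian model, empirical risk minimization over \emph{all} linear maps has expected relative excess error $N/(m-N-1)$ for $m>N+1$, whatever $A$ is. It is thus consistent only for $N=o(m)$. Other estimators of linear reconstruction maps are analyzed in \cite{buskulic,ghane}, and the restrictions imposed by the Tikhonov form are studied at the population level in \cite{banert}. Positivity constraints are known to act as regularizers in some matrix regression problems \cite{slawski}. It is also known that least squares problems over positive matrices may have no solution when the data are rank deficient \cite{woodgate,gillis}. This last phenomenon is the starting point of our lower bounds.

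Section~\ref{sec:setting} describes the model. Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the threshold, and Section~\ref{sec:concl} discusses what remains open. The proofs are in the Appendix.

\section{Setting the scene}\label{sec:setting}

\subsection{The model and its discretization}

The following hypotheses are in force throughout.

\begin{assumption}
$X$ and $Y$ are separable real Hilbert spaces, $\dim X=\infty$, and $A\colon X\to Y$ is bounded and injective. The unknown $x$ is a centered Gaussian vector in $X$ with injective covariance $\Sigma_x$. The noise $\eps$ is a Gaussian white noise on $Y$, independent of $x$.
\end{assumption}

A noise level $\sigma$ is accounted for by replacing $A$ with $A/\sigma$. We set
\[
\tau=\|A\|^2\tr\Sigma_x,\qquad a_k=\sup_{\dim V=k}\ \inf_{f\in V,\ \|f\|=1}\|Af\|.
\]
If $A$ is compact, the $a_k$ are its singular values.

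Let $X_1\subset X_2\subset\cdots$ be subspaces of $X$ with $\dim X_N=N$ and dense union, for instance those generated by a Fourier or Haar basis. Let $\Pi_N$ be the orthogonal projection onto $X_N$ and $A_N=A|_{X_N}$. The problem at resolution $N$ is to recover $\Pi_Nx$ from $y=A_N\Pi_Nx+\eps$. We write
\[
Q=A_N^*A_N,\qquad \Sigma=\Pi_N\Sigma_x|_{X_N},\qquad u=A_N^*y\in X_N,
\]
omitting the dependence on $N$. Both $Q$ and $\Sigma$ are invertible.

\subsection{The empirical risk and its minimizers}

The Tikhonov reconstruction with $h=0$ and $B\succeq0$ is $Pu$, where $P=B(BQB+I)^{-1}B$. With $S=Q^{1/2}B^2Q^{1/2}$ we have $Q^{1/2}PQ^{1/2}=S(I+S)^{-1}$. Hence $P$ ranges over all symmetric operators with $0\preceq P\prec Q^{-1}$. We work with the closure of this set,
\[
\cP=\{P:\ 0\preceq P\preceq Q^{-1}\}.
\]
For $P\in\cP$, the number of \emph{unregularized directions} is
\[
k(P)=\dim\ker(Q^{-1}-P)=\dim\{z:\ PQz=z\}.
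\]
These are the directions in which the penalty vanishes, and $k(P)=0$ exactly when $P$ comes from some $B$.

The expected error $L(P)=\E\|Pu-\Pi_Nx\|^2$ is minimized by $C=(\Sigma^{-1}+Q)^{-1}$, which corresponds to $B=\Sigma^{1/2}$ \cite[Theorem~3.1]{adlrs}. Its minimum is $\tr C\le\tr\Sigma_x$. The excess error is $\cE(P)=L(P)-L(C)$.

Let $(x_j,\eps_j)$, $j=1,\dots,m$, be independent copies of $(x,\eps)$, and let $u_j$ be the corresponding copies of $u$. We define
\[
\widehat L(P)=\frac1m\sum_{j=1}^m\|Pu_j-\Pi_Nx_j\|^2,\qquad
\cE_{m,N}=\min\Big\{\cE(P):\ P\in\operatorname*{arg\,min}_{\cP}\widehat L\Big\}.
\]
The minimizers over $\cP$ are the limit points of the minimizing sequences of Tikhonov reconstructions. For $N\le m$ the minimizer is almost surely unique. For $N>m$, a lower bound on $\cE_{m,N}$ applies to every rule for selecting a minimizer.

Unless stated otherwise, $N=N(m)$ is an arbitrary sequence and $m\to\infty$. The symbols $O_\Prob$ and $o_\Prob$ refer to boundedness and convergence in probability.

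\begin{rem}[Learning the offset]
If the mean is unknown and $h$ is learned too, the reconstructions are $Pu+b$ with $b$ arbitrary. Minimizing over $b$ centers the data. After an orthogonal change of variables in $\R^m$, this leaves $m-1$ independent centered pairs, independent of the sample means. The offset adds to the error a nonnegative term with conditional mean $L(P)/m$. Theorems~\ref{thm:below}, \ref{thm:edge} and~\ref{thm:above} therefore hold with $m-1$ in place of $m$.
\end{rem}

\begin{rem}[The unsupervised estimator]\label{rem:unsup}
Let $P_U$ correspond to $B^2=\hS:=\frac1m\sum_j\Pi_Nx_j\otimes\Pi_Nx_j$. Then $0\preceq P_U\preceq\hS$ and
\[
P_U-C=(I-P_UQ)(\hS-\Sigma)(I-QC).
\]
Since $\E\|\hS-\Sigma\|_\HS^2\le2(\tr\Sigma_x)^2/m$, formula \eqref{eq:excess} below gives $\cE(P_U)=O_\Prob(1/m)$ for every sequence $N(m)$. The unsupervised method has no resolution limit.
\end{rem}

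\section{Below the threshold: consistency}\label{sec:below}

We begin with the case in which $N$ stays a fixed proportion below $m$.

\begin{thm}\label{thm:below}
Let $\delta\in(0,1)$ and $N\le(1-\delta)m$. Then $\cE_{m,N}\to0$ in probability if and only if $\|A_N\|_\HS^2/m\to0$. In particular, $\cE_{m,N}\to0$ for every compact $A$.
\end{thm}

The proof is in Appendix~\ref{app:below}. For denoising, $\|A_N\|_\HS^2=N/\sigma^2$, and the condition is $N=o(m)$, as it is for arbitrary linear maps. For compact $A$ the condition is automatic, so ill-posedness makes learning easier. The reason is that $P$ is symmetric. The entry of $P$ that carries a weak component of $u$ to a strong one equals the entry that acts in the opposite direction, and the latter is easy to estimate.

To reach $N=m$ we use a source condition.

\begin{assumption}\label{ass:source}
There are a concave nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$ and $r>3$ such that $\varphi(a_k^2)=O(k^{-r})$ and
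\[
\ip f{\Sigma_xf}\le\varphi(\|Af\|^2)\qquad\text{for all }f\in X\text{ with }\|f\|=1.
\]
\end{assumption}

By Jensen's inequality, the displayed condition holds if $\Sigma_x\preceq\varphi(A^*A)$.

\begin{thm}\label{thm:edge}
Under Assumption~\ref{ass:source}, for every sequence $N\le m$,
\[
\cE_{m,N}=O_\Prob\big(m^{-1}+m^{3-r}\big).
\]
\end{thm}

The proof is in Appendix~\ref{app:edge}. At $N=m$ the sample covariance of $u$ underestimates the true one by a factor of order $m^2$ in some direction, so a bound on the training set is not enough. We supplement it with a separate bound on each eigenvalue of the minimizer.

\begin{example}[Smoothing priors]\label{ex:smooth}
Let $X=Y=L^2(\mathbb T^1)$ and $\Sigma_x=(I-\Delta)^{-t}$ with $t>3/2$. For $A=(I-\Delta)^{-s/2}$ with $s>3/2$, Assumption~\ref{ass:source} holds with $\varphi(\lambda)=\lambda^{\min(1,t/s)}$ and $r=2\min(s,t)$. For the Gaussian blur $A=e^{\Delta}$ it holds with $\varphi(\lambda)$ of order $(\log(1/\lambda))^{-t}$ near zero and $r=2t$.
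\end{example}

\section{Above the threshold: failure of every minimizer}\label{sec:above}

\subsection{More unknowns than samples}

Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{thm:above}
Let $N\ge m+1$.
\begin{enumerate}
\item[(a)] With probability at least $1-\Phi(\sqrt{2\tau})^m-(2/e)^{m/2}$, every minimizer of $\widehat L$ over $\cP$ has an unregularized direction, and
\[
\cE_{m,N}\ge\frac1{(1+\tau)\|A\|^2}.
\]
\item[(b)] If $\|A_N\|_\HS^2/m\to0$, then $1/\cE_{m,N}=O_\Prob\big(\|A_N\|_\HS/\sqrt m\big)$.
\item[(c)] If $A$ is compact, then $\cE_{m,N}\to\infty$ in probability.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:above}. We record three consequences.
\begin{itemize}
\item On the event in (a), the infimum of the empirical risk over $B$ is not attained, and $\|B\|\to\infty$ along every minimizing sequence.
\item In Example~\ref{ex:smooth} the operator $A$ is Hilbert--Schmidt. If $r\ge4$, the excess error is $O_\Prob(1/m)$ at $N=m$ and at least of order $\sqrt m$ at $N=m+1$.
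\item The behavior differs from double descent \cite{hastie}, where the error peaks at $N=m$ and then decreases. In our model the minimum-norm linear map interpolating the pairs $(y_j,\Pi_Nx_j)$, with $y_j$ projected onto $A(X_N)$, has error $O_\Prob(1)$ for $N\ge2m$. Indeed, the smallest singular value of its data matrix is at least of order $\sqrt m$. For compact $A$, the Tikhonov form thus helps below the threshold and harms above it.
\end{itemize}

\subsection{The continuum limit}

We now fix the sample $(x_j,\eps_j)_{j\le m}$ and let $N\to\infty$. Define $\bX_\infty\colon\R^m\to X$ by $\bX_\infty b=\sum_jb_jx_j$, and the $m\times m$ matrices
\[
F_{ij}=\ip{Ax_i}{Ax_j},\qquad H_{ij}=\eps_i(Ax_j),\qquad K_\infty=\Big(\frac{H+H^*}2\Big)_+,
\]
where $(\cdot)_+$ is the positive part of a symmetric matrix. Let $q=\dim\ker K_\infty$.

\begin{thm}\label{thm:limit}
Suppose that $A$ is not Hilbert--Schmidt, and fix $m$. The minimizers of $\widehat L$ over $\cP$ have a smallest element $P_N^\flat$ in the order $\preceq$. As $N\to\infty$,
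\begin{equation}\label{eq:limit}
P_N^\flat\Pi_N\longrightarrow\bX_\infty(F+K_\infty)^{-1}\bX_\infty^*
\end{equation}
in operator norm, in probability. Uniformly over all minimizers $P$,
\[
L(P)\ge\sum_{k=1}^qa_k^{-2}-o_\Prob(1).
\]
Moreover, $\E q=m/2$ and $\Prob(|q-m/2|\ge t)\le2e^{-2t^2/m}$ for all $t>0$.
\end{thm}

The proof is in Appendix~\ref{app:limit}. The limit \eqref{eq:limit} fits the data with a combination $\sum_jb_jx_j$ of the training signals, under the penalty $\ip b{K_\infty b}$. The unsupervised estimator does the same under the penalty $m\|b\|^2$.

For denoising, the lower bound is $\sigma^2q$, which is about $\sigma^2m/2$. For the Radon transform on the disc, $a_k$ is of order $k^{-1/4}$, and the lower bound is of order $m^{3/2}$.

\section{Conclusions and limitations}\label{sec:concl}

Without an a priori constraint, supervised learning of a Tikhonov regularizer is not discretization invariant. A training set of $m$ pairs never supports more than $m$ unknowns, and for sufficiently smooth problems it supports exactly $m$. In the latter case the error bound is uniform up to the threshold, so experiments on coarser grids may give no warning of the failure. The results do not conflict with the theorems of \cite{adlrs}, and they strengthen the case made there for the unsupervised method.

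Our analysis concerns Gaussian signals and exact minimization. It does not cover early stopping or penalties on $B$. We do not claim that the exponent $3$ in Assumption~\ref{ass:source} or the rate in Theorem~\ref{thm:above}(b) is optimal. For compact $A$ without a source condition, the regime $N\le m$ with $N/m\to1$ remains open.

\appendix
\section{Appendix}

\subsection{Notation and preliminary facts}

Until Appendix~\ref{app:limit} we write $x,x_j$ for $\Pi_Nx,\Pi_Nx_j$. Eigenvalues $\lambda_k(\cdot)$ are listed in nonincreasing order. Constants never depend on $m$ or $N$.

The covariance of $u$ is $\Gamma=Q\Sigma Q+Q$, and we put $\nu=\tr\Gamma$. Direct computation gives
\begin{equation}\label{eq:ident}
\begin{gathered}
C\Gamma=\Sigma Q,\qquad C\Gamma C=\Sigma-C,\qquad Q^{-1}-C=\Gamma^{-1},\\
Q\preceq\Gamma\preceq(1+\tau)Q,\qquad (1+\tau)^{-1}\Sigma\preceq C\preceq\Sigma.
\end{gathered}
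\end{equation}
In particular $\lambda_k(\Gamma)\le(1+\tau)a_k^2$, and $\nu$ is comparable to $\|A_N\|_\HS^2$. Since the spaces $X_N$ are nested, for each $n$ there is $\kappa_n>0$ with $\lambda_n(C)\ge\kappa_n$ for all $N\ge n$.

By \eqref{eq:ident}, the residual $\xi=x-Cu$ is independent of $u$ and has covariance $C$. Writing $D=P-C$, we obtain
\begin{equation}\label{eq:excess}
\cE(P)=\tr(D\Gamma D)=\|\Gamma^{1/2}D\|_\HS^2.
\end{equation}

Let $\bX,\bU,\bXi\colon\R^m\to X_N$ have columns $x_j,u_j,\xi_j$. Then $\bX=C\bU+\bXi$ and $m\widehat L(P)=\|\bX-P\bU\|_\HS^2$. Almost surely $\bU$ has rank $\min(m,N)$. Put
\[
\hG=\bU\bU^*/m,\qquad G=\bU^*\bU.
\]
For a minimizer $P$, the matrix $\bZ=P\bU$ is the projection of $\bX$ onto the compact convex set $\cP\bU$. Hence $\bZ$, the residual $\bR=\bX-\bZ$ and
\[
\hE=\tr(D\hG D)=\|\bZ-C\bU\|_\HS^2/m
\]
do not depend on the choice of the minimizer.

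Let $\Psi(t)=t\tr(\Sigma_x(t+A^*A)^{-1})$. Since $A$ is injective, $\Psi(t)\to0$ as $t\to0$ by dominated convergence. Restricting the supremum in $\ip f{(t+A^*A)^{-1}f}=\sup_g\{2\ip fg-\ip g{(t+A^*A)g}\}$ to $g\in X_N$ shows that
\begin{equation}\label{eq:psi}
t\tr(\Sigma(t+Q)^{-1})\le\Psi(t).
\end{equation}

We use three known estimates. In the first two, $W$ is an $n\times m$ standard Gaussian matrix with $n\le m$. The constant $c$ is absolute.
\begin{enumerate}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, all $n$ singular values of $W$ lie between $\sqrt m-\sqrt n-t$ and $\sqrt m+\sqrt n+t$ \cite{ds}.
\item[(F2)] With probability at least $1-ct$, they are all at least $t/\sqrt n$. See \cite{edelman} for $n=m$; the general case follows by deleting columns.
\item[(F3)] $\E\|\hG-\Gamma\|\le c\big(\sqrt{\|\Gamma\|\nu/m}+\nu/m\big)$ \cite{kl}.
\end{enumerate}
Finally, computing the variances of the entries of $G$ gives
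\begin{equation}\label{eq:gram}
\E\|G-\nu I\|_\HS^2=m(m+1)\|\Gamma\|_\HS^2.
\end{equation}
Thus many weak directions make $G$ close to a multiple of the identity, an effect familiar from benign overfitting \cite{bartlett}.

\subsection{The error on the training set}

Write the singular value decomposition $\bU=\sum_is_iw_iv_i^*$. Complete the $w_i$ to an orthonormal basis of $X_N$, setting $s_i=0$ for the added vectors. Let $\gamma_i=s_i^2/m$ be the eigenvalues of $\hG$, and let $c_i=\ip{w_i}{Cw_i}$. These coordinates are the usual ones for symmetric least squares problems \cite{higham}.

\begin{lemma}\label{lem:in}
For all $m$ and $N$,
\begin{equation}\label{eq:in}
\E[\hE\mid\bU]\le\frac1m\sum_{i=1}^Nc_i\Big(1+\sum_{j:\,\gamma_j>0}\frac{\gamma_j}{\gamma_i+\gamma_j}\Big).
\end{equation}
If $\nu/m\to0$, then $\hE\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\Pi_{\mathcal S}$ be the orthogonal projection onto the linear space $\mathcal S=\{P\bU:P=P^*\}$. Since $\cP\bU\subset\mathcal S$, the matrix $\bZ$ is also the projection of $C\bU+\Pi_{\mathcal S}\bXi$ onto $\cP\bU$. Projections onto convex sets are nonexpansive and $C\in\cP$, so $m\hE\le\|\Pi_{\mathcal S}\bXi\|_\HS^2$.

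An orthonormal basis of $\mathcal S$ consists of the $w_iv_i^*$ with $s_i>0$ and of
\[
\frac{s_jw_iv_j^*+s_iw_jv_i^*}{\sqrt{s_i^2+s_j^2}},\qquad i<j,\quad s_i+s_j>0,
\]
where terms with a zero coefficient are omitted. Given $\bU$, the vectors $\bXi v_i$ are independent with law $\mathcal N(0,C)$. The coefficients of $\bXi$ in this basis therefore have variances $c_i$ and $(\gamma_jc_i+\gamma_ic_j)/(\gamma_i+\gamma_j)$. Summing gives \eqref{eq:in}.

Let $\rho=\tr\hG/m$. The inner sum in \eqref{eq:in} has at most $m$ terms, so by concavity it is at most $m\rho/(\rho+\gamma_i)$. Put $t=\rho+\|\hG-\Gamma\|$. Then
\[
\rho(\rho+\hG)^{-1}\preceq2t(2t+\hG)^{-1}\preceq2t(t+Q)^{-1}.
\]
By \eqref{eq:psi}, $\E[\hE\mid\bU]\le\tr\Sigma_x/m+2\Psi(t)$. If $\nu/m\to0$, then $t\to0$ in probability, by (F3) and because $\E\rho=\nu/m$. The conditional Markov inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}\label{app:below}

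\emph{Sufficiency.} By (F1), $\hG\succeq(\delta^2/16)\Gamma$ with probability tending to one. On this event $\cE_{m,N}\le16\hE/\delta^2$, and Lemma~\ref{lem:in} applies. If $A$ is compact, then $\|A_N\|_\HS^2\le\sum_{k\le m}a_k^2=o(m)$.

\emph{Necessity.} Pass to a subsequence on which $\nu/m$ is bounded below by a positive constant. It is also bounded above, since $N\le m$. Let $f$ be a unit eigenvector of $C$ with eigenvalue $\kappa=\|C\|\ge\kappa_1$, and put
\[
v=\frac1m\bU\bXi^*f,\qquad P_t=C+t(fv^*+vf^*)+\frac{t^2}\kappa vv^*.
\]
Given $\bXi$, the vector $v$ has law $\mathcal N(0,\|\bXi^*f\|^2\Gamma/m^2)$. Since $\nu\to\infty$ and $\|\Gamma\|$ is bounded, $\|v\|^2=(1+o_\Prob(1))\kappa\nu/m$. Moreover,
\[
\E\|\bXi\bU^*f/m\|^2=\ip f{\Gamma f}\tr C/m\to0.
\]
With probability tending to one we also have $\hG\preceq9\Gamma$ and $\widehat L(C)=\|\bXi\|_\HS^2/m\le2\tr\Sigma_x$.

The operator $P_t=(C-\kappa ff^*)+\kappa(f+tv/\kappa)(f+tv/\kappa)^*$ is positive. By \eqref{eq:ident}, $P_t\preceq Q^{-1}$ as soon as $\|P_t-C\|\le1/\|\Gamma\|$. Thus, with probability tending to one, $P_t\in\cP$ for all $t$ below a fixed positive constant, and
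\[
\widehat L(P_t)-\widehat L(C)=-2t\|v\|^2-\frac{2t}m\ip v{\bXi\bU^*f}+O(t^2),
\]
with a deterministic constant in $O(t^2)$. Choosing a small fixed $t>0$, we find $\beta>0$ such that $\min_\cP\widehat L\le\widehat L(C)-\beta$ with probability tending to one.

On the other hand, $\min_\cP\widehat L\ge\widehat L(C)-2(\widehat L(C)\hE)^{1/2}$. So $\hE$ is bounded below by a positive constant with probability tending to one, and so is $\cE_{m,N}\ge\hE/9$. \qed

\subsection{Proof of Theorem~\ref{thm:edge}}\label{app:edge}

By concavity, $\varphi(t)/t$ is nonincreasing. Hence $\varphi$ is subadditive and $\varphi(ct)\le c\varphi(t)$ for $c\ge1$. Put $\omega=(1+\tau)a_{\lfloor m/4\rfloor+1}^2$, so that $\omega\lesssim\varphi(\omega)\lesssim m^{-r}$. For unit vectors $f\in X_N$,
\begin{equation}\label{eq:src}
\ip f{\Sigma f}\le\varphi(\ip f{\Gamma f}).
\end{equation}

\emph{Step 1: the sample covariances.} Fix $\eta>0$. We claim that, with probability at least $1-\eta-o(1)$,
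\begin{equation}\label{eq:event}
\hS\preceq9\Sigma,\qquad\hG\preceq9\Gamma,\qquad\Gamma\preceq c_\eta m^2\hG,\qquad\Gamma\preceq185(\hG+\omega I).
\end{equation}
The first three bounds follow from (F1) and (F2).

For the last one, write $\bU=\Gamma^{1/2}W$ with $W$ standard Gaussian. Given $f$, split $g=\Gamma^{1/2}f$ orthogonally as $g_1+g_2$, where $g_1$ is in the span of the first $\min(N,\lfloor m/4\rfloor)$ eigenvectors of $\Gamma$. Then $\|g_2\|^2\le\omega\|f\|^2$. By (F1), with probability tending to one and for all $f$,
\[
\|W^*g_1\|\ge\tfrac14\sqrt m\,\|g_1\|,\qquad\|W^*g_2\|\le3\sqrt m\,\|g_2\|.
\]
It follows that $\|g\|\le4\ip f{\hG f}^{1/2}+13\sqrt\omega\|f\|$, which gives the claim. From now on we work on the event \eqref{eq:event}, and constants may depend on $\eta$.

\emph{Step 2: the training set.} By \eqref{eq:src} and \eqref{eq:event}, $c_i\lesssim\varphi(\gamma_i)+\varphi(\omega)$ and $\varphi(\gamma_k)\lesssim k^{-r}$. Since $\varphi(t)/t$ is nonincreasing,
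\[
\varphi(\gamma_i)\frac{\gamma_j}{\gamma_i+\gamma_j}\le\varphi(\min(\gamma_i,\gamma_j)).
\]
The right-hand side of \eqref{eq:in} is therefore at most a constant times
\[
\frac1m\Big(\sum_kk^{1-r}+m^2\varphi(\omega)\Big)\lesssim\frac1m.
\]
This uses only the bounds in \eqref{eq:event} that depend on $\bU$ alone. Hence $\hE=O_\Prob(1/m)$.

\emph{Step 3: the eigenvalues of the minimizer.} Let $P$ be the minimizer and let $Pp=\mu p$ with $\|p\|=1$. If $\mu>0$, then $P-tpp^*\in\cP$ for $0\le t\le\mu$. Differentiating $\widehat L$ at $t=0$ gives $\ip{\bX^*p-\mu\bU^*p}{\bU^*p}\ge0$. Hence $\mu\|\bU^*p\|\le\|\bX^*p\|$, which is also true for $\mu=0$. With $\alpha=\ip p{\Gamma p}$, this yields
\begin{equation}\label{eq:eig}
\mu^2\ip p{\hG p}\le\ip p{\hS p}\le9\varphi(\alpha).
\end{equation}

Suppose first that $\alpha\ge370\,\omega$. Then $\alpha\le370\ip p{\hG p}$ by \eqref{eq:event}, so \eqref{eq:eig} gives $\mu^2\lesssim\varphi(\alpha)/\alpha\le\varphi(\omega)/\omega$. Applying the last bound in \eqref{eq:event} to $Dp=\mu p-Cp$, we get
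\[
\|\Gamma^{1/2}Dp\|^2\lesssim\|\hG^{1/2}Dp\|^2+\omega(\mu^2+\|C\|^2)\lesssim\|\hG^{1/2}Dp\|^2+\varphi(\omega).
\]
If instead $\alpha<370\,\omega$, we use $C\Gamma C\preceq\Sigma$ and the third bound in \eqref{eq:event}:
\[
\|\Gamma^{1/2}Dp\|^2\le2\mu^2\alpha+2\ip p{\Sigma p}\lesssim m^2\mu^2\ip p{\hG p}+\varphi(\alpha)\lesssim m^2\varphi(\omega).
\]
Summing over an orthonormal basis of $N\le m$ eigenvectors gives $\cE(P)\lesssim\hE+m^3\varphi(\omega)$. Since $\eta$ is arbitrary, the theorem follows. \qed

\subsection{Optimality conditions and unregularized directions}

In this subsection $N>m$, so $\bU$ is injective. Put
\[
M=\bR\bU^*+\bU\bR^*.
\]
The set $\cP$ has nonempty interior, so every minimizer $P$ satisfies the Karush--Kuhn--Tucker conditions
\begin{equation}\label{eq:kkt}
M=\Lambda_+-\Lambda_-,\qquad\Lambda_\pm\succeq0,\qquad P\Lambda_-=0,\qquad(Q^{-1}-P)\Lambda_+=0.
\end{equation}
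In particular $\rank\Lambda_+\le k(P)$.

Let $V=\ran\bU+\ran\Lambda_+$. If $w\perp V$, then $\ip w{Mw}=0$ and $\Lambda_+w=0$. So $\ip w{\Lambda_-w}=0$, which forces $\Lambda_-w=0$. Then $\bU\bR^*w=Mw=0$, and so $\bR^*w=0$. We have shown that
\begin{equation}\label{eq:ranges}
\ran\bR\subset V,\qquad\ran\Lambda_-\subset V.
\end{equation}

\begin{lemma}\label{lem:one}
The probability that some minimizer has $k(P)=0$ is at most $\Phi(\sqrt{2\tau})^m+(2/e)^{m/2}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\ran\bU$. As in \cite{woodgate,gillis}, consider the reduced problem of minimizing $\|\Pi\bX-P'\bU\|_\HS^2$ over positive operators $P'$ on $\ran\bU$. It is strictly convex and coercive. Let $P_0$ be its solution, and put
\[
\bR_0=\Pi\bX-P_0\bU,\qquad\Lambda_0=-(\bR_0\bU^*+\bU\bR_0^*).
\]
These are functions of $(\bU,\Pi\bX)$. Fix also a unit vector $w\perp\ran\bU$, depending measurably on $\bU$.

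Suppose that a minimizer has $k(P)=0$. Then $\Lambda_+=0$ and $V=\ran\bU$. By \eqref{eq:ranges}, $\bR=\Pi\bX-\Pi P\Pi\bU$ and $\Pi P\Pi\Lambda_-=0$. Hence $\Pi P\Pi$ satisfies the optimality conditions of the reduced problem, and $\Lambda_-=\Lambda_0$. We distinguish two cases.

\emph{Case $\Lambda_0\ne0$.} The subspace $\{b\in\R^m:\bU b\in\ran\Lambda_0\}$ is nonzero and determined by $(\bU,\Pi\bX)$. For $b$ in it, $P\bU b=0$, so $\ip{\bX^*w}b=\ip w{\bR b}=0$. But $C$ is invertible, so the conditional law of $\bX^*w$ given $(\bU,\Pi\bX)$ is a nondegenerate Gaussian on $\R^m$. This case has probability zero.

\emph{Case $\Lambda_0=0$.} Then $0=\ip{w_i}{Mw_i}=2s_i\ip{w_i}{\bR v_i}$ for $i\le m$, so
\[
\ip{w_i}{\bX v_i}=s_i\ip{w_i}{Pw_i}\ge0,\qquad i=1,\dots,m.
\]
Given $\bU$, the variables $\ip{w_i}{\bX v_i}$ are independent with laws $\mathcal N(s_ic_i,c_i)$. Since $\log\Phi$ is concave and increasing, they are all nonnegative with conditional probability
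\[
\prod_{i=1}^m\Phi(s_i\sqrt{c_i})\le\Phi(\sqrt{T/m})^m,\qquad T=\sum_is_i^2c_i=\sum_j\ip{u_j}{Cu_j}.
\]
The variable $\ip u{Cu}$ is a positive Gaussian quadratic form with mean $\tr(\Sigma Q)\le\tau$. Hence $\E\exp(\ip u{Cu}/(4\tau))\le\sqrt2$, and Markov's inequality gives $\Prob(T>2\tau m)\le(2/e)^{m/2}$.
\end{proof}

\begin{lemma}\label{lem:rank}
If $N\ge2m$, then almost surely $\rank M\le3k(P)$ for every minimizer $P$.
\end{lemma}

\begin{proof}
Write $k=k(P)$. Almost surely the $2m$ columns of $\bX$ and $\bU$ are linearly independent. If $\bZ b=0$, then $\bX b=\bR b\in V$. Since $\ran\bU$ has codimension at most $k$ in $V$, it follows that
\[
\dim(\ran\bU\cap\ker P)=\dim\ker\bZ\le k,\qquad\dim(V\cap\ker P)\le2k.
\]
By \eqref{eq:kkt} and \eqref{eq:ranges}, $\ran\Lambda_-\subset V\cap\ker P$. Thus $\rank M\le k+2k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}\label{app:above}

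\emph{Part (a).} If $p\in\ker(Q^{-1}-P)$, then $Dp=\Gamma^{-1}p$ by \eqref{eq:ident}, so $\|\Gamma^{1/2}Dp\|^2=\ip p{\Gamma^{-1}p}$. Summing over an orthonormal basis of this kernel gives
\begin{equation}\label{eq:k}
\cE(P)\ge\frac{k(P)}{\|\Gamma\|}\ge\frac{k(P)}{(1+\tau)\|A\|^2}.
\end{equation}
The claim follows from Lemma~\ref{lem:one}.

\emph{Part (b).} On the event in (a), let $P$ be any minimizer and $p$ a unit vector with $Dp=\Gamma^{-1}p$. Then
\[
\|Dp\|\le\|D\Gamma^{1/2}\|\,\|\Gamma^{-1/2}p\|=\|D\Gamma^{1/2}\|\,\|\Gamma^{1/2}Dp\|\le\cE(P).
\]
Consequently
\[
1=\ip{Dp}{\Gamma p}=\ip{Dp}{\hG p}+\ip{Dp}{(\Gamma-\hG)p}\le(\hE\,\|\hG\|)^{1/2}+\cE(P)\,\|\hG-\Gamma\|.
\]
The first term is $o_\Prob(1)$ by Lemma~\ref{lem:in}, and $\|\hG-\Gamma\|=O_\Prob(\sqrt{\nu/m})$ by (F3).

\emph{Part (c).} It suffices to treat subsequences on which $\nu/m$ either tends to zero or is bounded below by a positive constant. The first case is part (b). In the second we show that $\rank M\to\infty$ in probability.

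Since $A$ is compact, $\nu=o(N)$, so eventually $N\ge2m$. Lemma~\ref{lem:rank} and \eqref{eq:k} will then finish the proof. Compactness also gives $\|\Gamma\|_\HS^2=o(\nu)$, because $\nu\to\infty$ and $\|\Gamma\|_\HS^2\le j\|\Gamma\|^2+(1+\tau)a_{j+1}^2\nu$ for every $j$.

\emph{Step 1: test vectors.} Fix $n$, and let $E$ be the span of the first $n$ eigenvectors of $C$. For $f\in E$ put $b=\bXi^*f/\sqrt m$. This vector is independent of $\bU$ and has law $\mathcal N(0,\ip f{Cf}I/m)$. Uniformly over unit $f\in E$,
\begin{equation}\label{eq:test}
\begin{gathered}
\|b\|=O_\Prob(1),\qquad\|(G-\nu I)b\|=o_\Prob(\sqrt{m\nu}),\\
\|\bX b/\sqrt m-Cf\|=o_\Prob(1),\qquad\|\bX^*\bU b\|=O_\Prob(\sqrt m).
\end{gathered}
\end{equation}
By linearity it is enough to check second moments for fixed $f$. The first estimate is clear, and the second follows from \eqref{eq:gram}. For the third, $\bX b/\sqrt m$ is the average of the independent vectors $x_j\ip{\xi_j}f$, which have mean $Cf$ and bounded second moment.

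For the fourth, the $i$th entry of $\bX^*\bU b$ is $m^{-1/2}\sum_j\ip{x_i}{u_j}\ip{\xi_j}f$. Given $x_i$, the terms with $j\ne i$ are independent and centered, with variance at most $\|\Gamma\|\|C\|\|x_i\|^2$. The term $j=i$ has bounded second moment, because $\ip xu=\|Ax\|^2+\eps(Ax)$. Each entry thus has bounded second moment.

We also have $\|\bU\|=O_\Prob(\sqrt\nu)$ by (F3). Since $0\in\cP$, both $\|\bR\|$ and $\|\bZ\|$ are at most $2\|\bX\|_\HS=O_\Prob(\sqrt m)$.

\emph{Step 2: two incompatible estimates.} On the event $\rank M<n$ there is a unit $f\in E$ with $M\bU b=0$. Put $z=\bZ b/\sqrt m$, so that $\|z\|=O_\Prob(1)$. The matrix $\bU^*\bZ$ is symmetric, and hence
\begin{equation}\label{eq:RU}
\bR^*\bU b=\bX^*\bU b-\sqrt m\,\bU^*z.
\end{equation}
The equation $M\bU b=0$ reads $\bR Gb+\bU\bR^*\bU b=0$. Divide it by $\nu\sqrt m$ and use \eqref{eq:test}, \eqref{eq:RU} and $m=O(\nu)$. We obtain $(I+\bU\bU^*/\nu)z=Cf+o_\Prob(1)$. Therefore
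\begin{equation}\label{eq:large}
\ip z{Cf}\ge\frac{\kappa_n^2}{1+\|\bU\|^2/\nu}-o_\Prob(1).
\end{equation}

We also have $0=\ip{\bU b}{M\bU b}=2\ip{\bR^*\bU b}{Gb}$. By \eqref{eq:RU} and \eqref{eq:test},
\[
\nu\sqrt m\,\ip{\bU^*z}b=\ip{\bX^*\bU b}{Gb}-\sqrt m\,\ip{\bU^*z}{(G-\nu I)b}=o_\Prob(m\nu).
\]
Every $P\in\cP$ satisfies $PQP\preceq P$, so
\[
\ip z{Qz}\le\frac1m\ip{\bU b}{P\bU b}=\frac1{\sqrt m}\ip{\bU^*z}b=o_\Prob(1).
\]
By \eqref{eq:psi}, for every $t>0$,
\[
\ip z{Cf}^2\le\|\Sigma_x\|\ip z{\Sigma z}\le\|\Sigma_x\|\,\Psi(t)\Big(\|z\|^2+\frac{\ip z{Qz}}t\Big).
\]
Letting $m\to\infty$ and then $t\to0$ gives $\ip z{Cf}=o_\Prob(1)$. The denominator in \eqref{eq:large} is $O_\Prob(1)$, so the two estimates can hold together only on an event of vanishing probability. Thus $\Prob(\rank M<n)\to0$ for every $n$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

For $Z\colon\R^m\to X_N$ put $K(Z)=\bU^*Z-Z^*QZ$. The next lemma is a finite-dimensional form of Krein's smallest positive extension; see \cite{ando}.

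\begin{lemma}\label{lem:krein}
We have $Z\in\cP\bU$ if and only if $K(Z)$ is symmetric and positive semidefinite. In that case $P^\flat=Z(\bU^*Z)^+Z^*$ is the smallest $P\in\cP$ with $P\bU=Z$, where ${}^+$ denotes the pseudoinverse.
\end{lemma}

\begin{proof}
If $Z=P\bU$ with $P\in\cP$, then $K(Z)=\bU^*(P-PQP)\bU\succeq0$. Moreover $P^\flat=P^{1/2}\Pi'P^{1/2}\preceq P$, where $\Pi'$ is the orthogonal projection onto $\ran(P^{1/2}\bU)$.

Conversely, suppose that $\bU^*Z$ is symmetric and $\bU^*Z\succeq Z^*QZ$. Then $\ker(\bU^*Z)\subset\ker Z$, which gives $P^\flat\bU=Z$. Also $P^\flat QP^\flat\preceq P^\flat$, which gives $P^\flat\in\cP$.
\end{proof}

Applying the lemma to $\bZ$ yields the smallest minimizer $P_N^\flat$.

\emph{Step 1: the limit.} Since $A$ is not Hilbert--Schmidt, $\nu\to\infty$. By \eqref{eq:gram} and $\|\Gamma\|_\HS^2\le\|\Gamma\|\nu$, we have $G/\nu\to I$ in probability. Also $\bX\to\bX_\infty$, and
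\[
H_N:=K(\bX)=\big(\eps_i(A\Pi_Nx_j)\big)_{ij}\to H
\]
in probability. Arguing along subsequences, we may assume that these limits hold almost surely. For any perturbation $J$,
\[
K(\bX+J)=H_N+\bU^*J-S(J),\qquad S(J)=\bX^*QJ+J^*Q\bX+J^*QJ,
\]
and $S(J)$ is symmetric and tends to zero with $J$, uniformly in $N$.

Fix a symmetric $K'\succ0$ and take $J=\bU G^{-1}(K'-H_N)$. Then $\nu\|J\|_\HS^2\to\|K'-H\|_\HS^2$, so $J\to0$. For large $N$ we get $K(\bX+J)=K'-S(J)\succ0$, and hence $\bX+J\in\cP\bU$. By the optimality of $\bZ$, letting $K'\to K_\infty$,
\[
\limsup_{N\to\infty}\sqrt\nu\,\|\bZ-\bX\|_\HS\le\|K_\infty-H\|_\HS.
\]
In particular $\bZ\to\bX_\infty$. Since $\|\bU\|^2/\nu\to1$,
\[
\limsup_{N\to\infty}\|K(\bZ)-H\|_\HS=\limsup_{N\to\infty}\|\bU^*(\bZ-\bX)\|_\HS\le\|K_\infty-H\|_\HS.
\]
The matrix $K_\infty$ is the unique symmetric positive semidefinite matrix nearest to $H$, so $K(\bZ)\to K_\infty$. Therefore $\bU^*\bZ=\bZ^*Q\bZ+K(\bZ)\to F+K_\infty$. Almost surely $F\succ0$, and \eqref{eq:limit} follows.

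\emph{Step 2: the error.} Let $P$ be a minimizer and $T=Q^{1/2}PQ^{1/2}$. Keeping only the contribution of the noise to $L(P)$, and using the trace rearrangement inequality,
\[
L(P)\ge\tr(PQP)=\tr(T^2Q^{-1})\ge\sum_k\frac{\lambda_k(T)^2}{\lambda_k(Q)}\ge\sum_k\frac{\lambda_k(Q^{1/2}P_N^\flat Q^{1/2})^2}{a_k^2}.
\]
For large $N$, the nonzero eigenvalues in the last sum are those of $(\bU^*\bZ)^{-1}\bZ^*Q\bZ$. This matrix converges to $(F+K_\infty)^{-1}F$, whose largest $q$ eigenvalues equal $1$. This gives the lower bound.

\emph{Step 3: the number of unregularized directions.} Given the $x_j$, the rows of $H$ are independent with law $\mathcal N(0,F)$. Thus $H+H^*$ is almost surely invertible and has the same law as its negative. Since $q$ counts its nonpositive eigenvalues, $\E q=m/2$.

Changing one pair $(x_j,\eps_j)$ affects only the $j$th row and column of $H+H^*$. By Cauchy interlacing, this changes $q$ by at most one. McDiarmid's bounded differences inequality gives the stated tail bound. \qed

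\end{document}
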